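\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\SL}{\mathrm{SL}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
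\DeclareMathOperator{\tr}{tr}

\title[Sampling limit of observers on compact Lie groups]{The exact sampling limit of discrete time observers for biased kinematics on compact Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how rarely the state of $\dot g=g\Omega$ on a compact connected Lie group may be sampled if an observer is to recover it together with a constant bias in the continuously measured velocity. The velocity may vary arbitrarily in time, and velocity and bias are bounded in any two $\Ad$-invariant norms. The limit is the smallest period at which two different steady motions give the same data. Below it, a predictor-corrector observer with a finite search converges globally and exponentially, and tolerates noise. At or above it, no observer converges for all motions. The proof rests on a sharp lower bound for the effect of a constant offset on a time-ordered exponential. We also find the limit for groups of rigid motions. For velocities of operator norm at most $W$, the best limit valid on all matrix groups is $\kappa/W$, where $2<\kappa<2.84$ is given by a scalar variational problem. There, steady motions are no longer the worst.
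\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The orientation of a vehicle is commonly obtained from two kinds of sensors. A gyroscope reports the angular velocity at a high rate, but with an unknown bias. A camera or a star tracker reports the orientation itself, but only now and then. An observer has to learn the bias from the occasional samples in order to follow the motion between them. This article asks how far apart the samples can be.

For continuous measurements the theory is well developed. The complementary filter of \cite{Mahony} estimates attitude and bias on $\SO(3)$, and \cite{Khosravian} treats biased inputs on general Lie groups. Global exponential convergence is obtained by switching in \cite{BAT}. It is obtained by an embedding in Euclidean space in \cite{ChangLee} and, for matrix groups, in \cite{Chang}.

Less is known when the state is sampled. The observers of \cite{BT,WT} combine a continuous angular velocity with intermittent vector measurements, and estimate the attitude but not a bias. The variational estimator of \cite{Izadi} includes a bias and is discretised to first order. Our starting point is the work of Shanbhag and Banavar \cite{SB}, who combine the filter of \cite{Mahony} with a feedback integrator \cite{FI} to obtain a predictor-corrector observer for attitude and bias. They report that its advantage is greatest when measurements are sparse, while their analysis concerns an unspecified, sufficiently small step. None of these works determines the largest period at which state and bias can be recovered.

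Steady motions give an easy upper bound on that period, since two constant velocities with the same exponential cannot be told apart. The difficulty lies with time-varying velocities. The increment between two samples is then a time-ordered exponential, and the motion could be arranged to hide a bias at a much shorter period. We show the following.
\begin{itemize}
\item On a compact connected Lie group, with velocity and bias bounded in $\Ad$-invariant norms, this never happens. Every period below the bound given by steady motions admits a globally exponentially convergent observer (Theorem~\ref{thm:main}). On $\SO(3)$ with $|\Omega|\le W$ and $|b|\le B$, the limit is
\begin{equation}\label{eq:so3}
T^*=\min\Big\{\frac{2\pi}{W},\ \frac{\pi}{\min(W,B)}\Big\}.
\end{equation}
If $B\le W/2$, the body may therefore make almost a full turn between samples.
\item Formula \eqref{eq:so3} also holds on $\SE(2)$ and $\SE(3)$, for any finite positive bounds on the linear velocity and its bias (Theorem~\ref{thm:motion}).
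\item On other noncompact groups it does happen. For velocities of operator norm at most $W$, steady motions can be distinguished whenever $WT<\pi$. The sharp condition valid for all motions on all matrix groups is $WT<\kappa$, with $2<\kappa<2.84$ (Theorem~\ref{thm:matrix}).
\end{itemize}
Throughout, each sample measures the whole state, the bias is constant, and the gaps between samples are bounded away from zero.

The main tool is Theorem~\ref{thm:sep}. It shows that, on a simply connected compact group, the time-ordered exponential determines a constant offset of the velocity under the same spectral condition that makes the ordinary exponential injective. For the ordinary exponential, injectivity on the operator norm ball of radius $\pi$ goes back to \cite{Hille}. The same radius governs the convergence of the Magnus series \cite{MN}, which provides a logarithm but does not identify the offset. The closest geometric results are Schur's comparison theorem for curves of bounded curvature and its extension to spaces of curvature bounded above \cite{AB}. These concern Riemannian lengths. Arbitrary invariant norms require a comparison for the highest root, which we derive from an inequality of Bernstein type.

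\section{Preliminaries}\label{sec:prelim}

\subsection{The observer problem}
Let $G$ be a connected Lie group of positive dimension, written in matrix notation, with identity $e$. Fix an inner product on its Lie algebra $\g$, with norm $|\cdot|$ and left-invariant distance $d$. A \emph{body} is a compact convex subset of $\g$ that is symmetric about $0$ and has nonempty interior. Given bodies $\cW$ and $\cB$, an \emph{admissible motion} consists of a solution of
\begin{equation}\label{eq:sys}
\dot g=g\Omega,\qquad \Omega(t)\in\cW\ \text{measurable},
\end{equation}
and a constant bias $b\in\cB$. For sampling times $0=t_0<t_1<\cdots$ and a noise level $\eps$, the measurements are
\begin{equation}\label{eq:meas}
\Omega^y(t)=\Omega(t)+b+\nu(t),\quad |\nu(t)|\le\eps,\qquad
g_k^y\in G,\quad d(g^y_k,g(t_k))\le\eps .
\end{equation}
If the gyroscope is also sampled, as in \cite{SB}, the hold error is part of $\nu$. That error vanishes when $\Omega$ is constant between gyroscope readings.

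\begin{definition}
The period $T>0$ is \emph{feasible} if for every $\tau\in(0,T]$ there are a causal observer $(\hat g,\hat b)$ and constants $C_0,\gamma>0$ such that
\begin{equation}\label{eq:iss}
d(\hat g(t),g(t))+|\hat b(t)-b|\le C_0\big(e^{-\gamma t}|\hat b(0)-b|+\eps\big),\qquad t\ge0,
\end{equation}
for all admissible motions, all sampling times with $\tau\le t_{k+1}-t_k\le T$, all $\hat b(0)\in\cB$ and all $\eps\in[0,1]$. The period $T$ is \emph{aliased} if two admissible motions with different biases give the same measurements for $\eps=0$ and $t_k=kT$.
\end{definition}

At an aliased period, no observer of any kind achieves $\hat b(t)\to b$ for all admissible motions. We write $\Phi_i$ for the solution of $\dot\Phi_i=\Phi_i\Omega_i$, $\Phi_i(0)=e$, and put $\sinc x=(\sin x)/x$.

\subsection{Compact Lie groups}\label{subsec:lie}
For compact $G$, let $\|X\|$ be the spectral radius of $\ad X$. This is the operator norm of $\ad X$ for any invariant inner product, and it vanishes exactly on the centre $\mathfrak z$ of $\g$. On $\mathfrak{so}(3)$ it is the angular speed.

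We recall some standard facts; see \cite[Chapter~V]{BtD} and \cite[Chapter~3]{DK}. Let $G$ be compact, simple and simply connected. Choose a maximal torus $\mathbb T$ with Lie algebra $\ft$, and a system of positive roots with highest root $\alpha$. There is an orthogonal decomposition $\g=\ft\oplus\bigoplus_{\beta>0}\g_\beta$ into $\ft$ and real root planes. For $Y\in\ft$, the map $\ad Y$ acts on $\g_\beta$ as $\beta(Y)j_\beta$, where $j_\beta$ is a rotation through a right angle.

Scale the invariant inner product so that $\alpha=\langle H,\cdot\rangle$ with $H\in\ft$ and $|H|=1$. Then $\beta(H)\in\{0,\frac12\}$ for every positive root $\beta\ne\alpha$. The subalgebra $\fs=\R H\oplus\g_\alpha\cong\mathfrak{su}(2)$ has an orthonormal basis $H_1=H,H_2,H_3$ with $[H_1,H_2]=H_3$ and cyclically. The open alcove is
\[
\mathfrak a=\{\lambda\in\ft:\ 0<\beta(\lambda)<2\pi\ \text{for all }\beta>0\}.
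\]
On its closure, $\beta(\lambda)\le\alpha(\lambda)=\|\lambda\|$ for all $\beta>0$. Moreover:
\begin{enumerate}
\item[F1.] Each $h\in G$ is conjugate to $\exp\lambda(h)$ for a unique $\lambda(h)\in\overline{\mathfrak a}$, which depends continuously on $h$.
\item[F2.] The map $(q\mathbb T,\lambda)\mapsto q\exp(\lambda)q^{-1}$ is a diffeomorphism from $G/\mathbb T\times\mathfrak a$ onto the set of regular elements.
\item[F3.] The remaining, singular, elements form a finite union of smooth images of compact manifolds of dimension at most $\dim G-3$.
\end{enumerate}

We also need the following inequality, whose proof is given in Appendix~\ref{app:bern}. Here $X_\beta$ is the component of $X$ in $\g_\beta$.

\begin{lemma}\label{lem:bern}
Let $\g$ be compact and simple, and put $|X|_H^2=\sum_{\beta>0}\beta(H)|X_\beta|^2$. Then
\[
\langle X,H\rangle^2+|X|_H^2\le\|X\|^2\qquad\text{for all }X\in\g .
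\]
\end{lemma}

\section{Separation of motions with a constant velocity offset}\label{sec:sep}

Two motions with the same noise-free gyroscope signal have velocities that differ by a constant. We show that they separate at a definite rate.

\begin{theorem}\label{thm:sep}
Let $G$ be compact and connected, and let $\Omega_1,\Omega_2:[0,T]\to\g$ be bounded and measurable. Assume that $\Omega_1-\Omega_2=c$ is constant and that $\|\Omega_i(t)\|\le w$, where $0<wT<2\pi$. Then $\Phi_2(T)^{-1}\Phi_1(T)=\exp\Lambda$ for some $\Lambda\in\g$ satisfying
\begin{gather}
\Lambda\in T\conv(\Ad_Gc),\label{eq:hull}\\
\|\Lambda\|\ \ge\ 4\arcsin\Big(\frac{\|c\|}{2w}\sin\frac{wT}{2}\Big)\ \ge\ T\sinc\Big(\frac{wT}2\Big)\|c\|.\label{eq:lower}
\end{gather}
\end{theorem}

Two remarks put the statement in context.
\begin{itemize}
\item Inclusions like \eqref{eq:hull} are known from Thompson's exponential formula \cite{Thompson} and from the geometry of bi-invariant Finsler metrics \cite{LM}. The new part is the lower bound \eqref{eq:lower}.
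\item The bound is sharp. On $\SU(2)$, take constant velocities with $\|\Omega_1\|=\|\Omega_2\|=w$. The unit quaternions $\Phi_1(T)$ and $\Phi_2(T)$ are at chordal distance $(\|c\|/w)\sin(wT/2)$. This distance equals $2\sin(\|\Lambda\|/4)$ for the shortest $\Lambda$.
\end{itemize}

\begin{proof}
\textbf{Step 1}: Reduction to a regular curve in a simple group.

Lift the motions to the universal cover, which is the product of $\mathfrak z$ and simply connected simple groups. Both $\Ad_Gc$ and its convex hull split as products, and $\|\cdot\|$ is the maximum over the simple factors. In the factor $\mathfrak z$ we take $\Lambda$ to be $T$ times the central part of $c$. So we may assume that $G$ is simple and simply connected.

For $h_0\in G$ put $h(t)=\Phi_2(t)^{-1}h_0\Phi_1(t)$, so that
\begin{equation}\label{eq:h}
\dot h=h\Omega_1-\Omega_2h .
\end{equation}
The curve $h$ meets the singular set $S$ only if $h_0\in\bigcup_t\Phi_2(t)S\Phi_1(t)^{-1}$. By F3, this set is a finite union of Lipschitz images of sets of dimension at most $\dim G-2$, and hence has measure zero. In Steps 2 and 3 we take $h_0$ outside it.

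\textbf{Step 2}: Motion in the alcove.

By F2 we can write $h=q\exp(\lambda)q^{-1}$, locally in time, with $q$ and $\lambda\in\mathfrak a$ Lipschitz. Define
\[
\sigma=\alpha(\lambda)\in(0,2\pi),\qquad \mathcal H=\Ad_qH,\qquad M=\tfrac12(\Omega_1+\Omega_2).
\]
The Lipschitz curve $\mathcal H$ does not depend on the choice of $q$. To compute at a given instant, conjugate all the data by a constant so that $q=e$ at that instant, and put $\Xi=\dot q$. Equation \eqref{eq:h} becomes $\Xi h-h\Xi+\dot\lambda h=h\Omega_1-\Omega_2h$. Multiplying on the left and on the right by $\exp(-\lambda/2)$, and writing $A=\Ad_{\exp(\lambda/2)}$, we obtain
\[
\dot\lambda=(A-A^{-1})(M+\Xi)+\tfrac12(A+A^{-1})c .
\]
The components in $\ft$ and in $\g_\beta$ are
\begin{equation}\label{eq:comp}
\dot\lambda=c_{\ft},\qquad
-j_\beta(M+\Xi)_\beta=\tfrac12\cot\Big(\frac{\beta(\lambda)}2\Big)c_\beta .
\end{equation}
The projection $c_\ft$ is the average of the conjugates of $c$ by $\mathbb T$. Hence $\dot\lambda\in\conv(\Ad_Gc)$ almost everywhere, and
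\begin{equation}\label{eq:hull0}
\lambda(T)-\lambda(0)\in T\conv(\Ad_Gc).
\end{equation}
The first equation in \eqref{eq:comp} also gives $\dot\sigma=\langle\mathcal H,c\rangle$, an identity that is unchanged by conjugation. Since $c$ is constant, $\dot\sigma$ is Lipschitz. At the chosen instant $\dot{\mathcal H}=[\Xi,H]=-\sum_{\beta>0}\beta(H)j_\beta\Xi_\beta$, so the second equation yields
\begin{equation}\label{eq:acc}
\ddot\sigma=\langle[H,M],c\rangle+\frac12\sum_{\beta>0}\beta(H)\cot\Big(\frac{\beta(\lambda)}2\Big)|c_\beta|^2 .
\end{equation}
The sum is the familiar level repulsion term of second order perturbation theory.

\textbf{Step 3}: A linear differential inequality.

We have $\beta(H)\ge0$ and $0<\beta(\lambda)\le\sigma<2\pi$, and the cotangent decreases on $(0,\pi)$. Applying the Cauchy--Schwarz inequality to the first term of \eqref{eq:acc}, we get
\[
\ddot\sigma\ge-|M|_H|c|_H+\tfrac12\cot(\sigma/2)\,|c|_H^2 .
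\]
Put $\chi=\tan(\sigma/4)>0$. Then $\cot(\sigma/2)=(1-\chi^2)/(2\chi)$, and $|M|_H|c|_H\le\chi|M|_H^2+|c|_H^2/(4\chi)$. Therefore
\[
\ddot\sigma\ge-\chi\big(|M|_H^2+\tfrac14|c|_H^2\big).
\]
Now apply Lemma~\ref{lem:bern} to $\Omega_1=M+c/2$ and $\Omega_2=M-c/2$, and average the two inequalities. By the parallelogram law,
\[
\langle M,H\rangle^2+\tfrac14\dot\sigma^2+|M|_H^2+\tfrac14|c|_H^2\le w^2 .
\]
It follows that $\ddot\sigma\ge-\chi(w^2-\dot\sigma^2/4)$. For $u=\sin(\sigma/4)$ the terms in $\dot\sigma^2$ cancel:
\begin{equation}\label{eq:sturm}
\ddot u=\tfrac14\cos(\sigma/4)\,\ddot\sigma-\tfrac1{16}u\,\dot\sigma^2\ \ge\ -\frac{w^2}{4}u\qquad\text{almost everywhere}.
\end{equation}

\textbf{Step 4}: Comparison and passage to the limit.

Since $wT/2<\pi$, the Dirichlet Green function of $-d^2/dt^2-w^2/4$ on $[0,T]$ is nonnegative. As $\dot u$ is Lipschitz, \eqref{eq:sturm} implies
\begin{equation}\label{eq:three}
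u(t)\sin\frac{wT}2\le u(0)\sin\frac{w(T-t)}2+u(T)\sin\frac{wt}2,\qquad 0\le t\le T.
\end{equation}
Let $h_0\to e$ outside the null set of Step 1. By F1, both \eqref{eq:hull0} and \eqref{eq:three} persist for $h=\Phi_2^{-1}\Phi_1$, now with $\lambda(0)=0$ and $u(0)=0$.

This $h(t)$ is conjugate to $\Phi_1(t)\Phi_2(t)^{-1}$, whose derivative $\Phi_1c\,\Phi_2^{-1}$ is continuous and equals $c$ at $t=0$. Hence $u(t)=t\|c\|/4+o(t)$. Dividing \eqref{eq:three} by $t$ and letting $t\to0$ gives
\[
u(T)\ge\frac{\|c\|}{2w}\sin\frac{wT}2 .
\]
Let $\Lambda$ be a conjugate of $\lambda(T)$ with $\exp\Lambda=h(T)$. It satisfies \eqref{eq:hull}, and $\|\Lambda\|=\sigma(T)=4\arcsin u(T)$. This proves \eqref{eq:lower}, because $\arcsin x\ge x$ on $[0,1]$.
\end{proof}

\section{Discretised Observer}\label{sec:obs}

For a compact connected group, define
\begin{equation}\label{eq:Tstar}
\begin{gathered}
T_c=\frac{2\pi}{\max_{X\in\cW}\|X\|},\qquad T^*=\min\{T_c,T_\ell\},\\
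T_\ell=\min\{T>0:\ \exp(2TX)=e\text{ for some nonzero }X\in\cW\cap\cB\},
\end{gathered}
\end{equation}
with $T_c=\infty$ if $G$ is abelian. The minimum defining $T_\ell$ exists because the nonzero solutions of $\exp X=e$ form a nonempty closed set. Geometrically, $T_c$ is the first conjugate time of an admissible steady motion, and $T_\ell$ is half the shortest period of a steady loop with velocity in $\cW\cap\cB$.

\begin{theorem}\label{thm:main}
Let $G$ be compact and connected, and let the bodies $\cW$ and $\cB$ be $\Ad$-invariant. For the system \eqref{eq:sys} with measurements \eqref{eq:meas}, every period $T<T^*$ is feasible and every period $T\ge T^*$ is aliased.
\end{theorem}

We first construct the observer. For later use we do so on an arbitrary connected Lie group, under the following condition on $\tau$ and $T$.
\begin{enumerate}
\item[(S)] There are $\delta,\mu>0$ such that $d(\Phi_1(s),\Phi_2(s))\ge\mu|c|$ whenever $s\in[\tau,T]$ and the measurable signals $\Omega_1,\Omega_2:[0,s]\to(1+2\delta)\cW$ differ by a constant $c\in2\cB$.
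\end{enumerate}
The parameters are a gain $\eta\in(0,1]$, a threshold $\vartheta>0$, and a list $p_1,\dots,p_N\in\cB$ that comes within distance $\rho$ of every point of $\cB$. Let $\Pi$ be the nearest point projection onto $\cB$.

\medskip
\noindent\underline{Predictor step}: for $t\in[t_k,t_{k+1})$, set $\hat\Omega=\Omega^y-\hat b_k$ and integrate
\begin{equation}\label{eq:pred}
\dot{\hat\Phi}=\hat\Phi\hat\Omega,\quad\hat\Phi(t_k)=e,\qquad \dot J=\Ad_{\hat\Phi},\quad J(t_k)=0 .
\end{equation}
The estimates are $\hat g(t)=g^y_k\hat\Phi(t)$ and $\hat b(t)=\hat b_k$. Let $\hat\Phi_k$ and $J_k$ be the values reached at the end of the interval.

\medskip
\noindent\underline{Corrector step}: at $t=t_{k+1}$, form $E_k=(g^y_k)^{-1}g^y_{k+1}\hat\Phi_k^{-1}$. The step is \emph{accepted} if
\begin{equation}\label{eq:test}
\hat\Omega(t)\in(1+\delta)\cW\ \text{ for almost all }t\in[t_k,t_{k+1}),\qquad d(E_k,e)\le\vartheta .
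\end{equation}
In that case
\begin{equation}\label{eq:corr}
\hat b_{k+1}=\Pi\big(\hat b_k-\eta J_k^{-1}\log E_k\big).
\end{equation}
Otherwise $\hat b_{k+1}$ is the next entry of the list, which is read cyclically.

\medskip
These ingredients are standard. The matrix $J_k$ is a bias Jacobian as used in inertial preintegration \cite{Forster}, the update \eqref{eq:corr} is a Newton observer in the sense of \cite{MG}, and finite parameter lists are used by supervisory observers \cite{Chong}. The role of (S) is to ensure that an accepted estimate is close to the true bias.

\begin{proposition}\label{prop:obs}
Assume \textup{(S)}. There are $\vartheta,\rho>0$ such that, for every $\eta\in(0,1]$, the observer \eqref{eq:pred}--\eqref{eq:corr} is well defined and satisfies \eqref{eq:iss}.
\end{proposition}

\begin{proof}
\textbf{Step 1}: Estimates on one interval.

Put $c_k=\hat b_k-b$, so that $\hat\Omega=\Omega-c_k+\nu$. Choose $r\in(0,1]$ such that $\delta\cW$ contains the ball of radius $r$. For $\eps\le1$, all increments over a sampling interval lie in a fixed compact subset of $G$, on which the group operations are Lipschitz.

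Let $\Phi(t)=g(t_k)^{-1}g(t)$ and $F=\Phi\hat\Phi^{-1}$. Then
\begin{equation}\label{eq:F}
\dot F=F\Ad_{\hat\Phi}(c_k-\nu),\qquad F(t_k)=e,
\end{equation}
and $E_k$ is within $O(\eps)$ of the final value of $F$. Integrating \eqref{eq:F}, in exponential coordinates for the second estimate, gives a constant $C\ge1$ with
\begin{align}
d(E_k,e)+d(\hat g(t),g(t))&\le C(|c_k|+\eps)&&\text{for }t\in[t_k,t_{k+1}),\label{eq:a}\\
|\log E_k-J_kc_k|&\le C(|c_k|^2+\eps)&&\text{if }|c_k|+\eps\le1/C .\label{eq:b}
\end{align}
Suppose that the first condition in \eqref{eq:test} holds. After enlarging $C$, we have
\begin{equation}\label{eq:c}
|J_k^{-1}|\le C,\qquad\text{and}\qquad |c_k|\le C\big(d(E_k,e)+\eps\big)\quad\text{if }\eps\le r .
\end{equation}
For the first bound, apply (S) to $\hat\Omega+c$ and $\hat\Omega$, and let $c\to0$. By the computation \eqref{eq:F}, the quotient of their increments has logarithm $J_kc+O(|c|^2)$. For the second bound, apply (S) to $\Omega$ and $\Omega-c_k=\hat\Omega-\nu$. The latter takes values in $(1+2\delta)\cW$, and its increment is within $O(\eps)$ of $\hat\Phi_k$. The constant $C$ does not depend on $k$, on the motion, or on $\eta,\vartheta,\rho$.

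\textbf{Step 2}: Accepted steps contract.

Enlarge $C$ so that $\log$ is defined within distance $1/C$ of $e$, and set
\[
\vartheta=\frac1{4C^3},\qquad\rho=\min\Big\{\frac r2,\frac{\vartheta}{2C}\Big\},\qquad\eps_0=\frac{\rho}{4C^2}.
\]
Then \eqref{eq:corr} is defined at every accepted step, whatever the noise. Assume now that $\eps\le\eps_0$. At an accepted step, \eqref{eq:c} gives $|c_k|\le2C\vartheta=1/(2C^2)$, so \eqref{eq:b} applies. Since $\Pi$ does not increase the distance to $b$,
\begin{equation}\label{eq:contr}
|c_{k+1}|\le(1-\eta)|c_k|+\eta C^2(|c_k|^2+\eps)\le(1-\eta/2)|c_k|+\eta C^2\eps .
\end{equation}
If $|c_k|\le\rho$, then $|c_k-\nu|\le r$, and $d(E_k,e)\le\vartheta$ by \eqref{eq:a}. The step is then accepted, and \eqref{eq:contr} gives $|c_{k+1}|\le\rho$. So once the error is at most $\rho$, all later steps are accepted.

\textbf{Step 3}: The search ends.

Choose $n\ge1$ with $(1-\eta/2)^n\le\rho$. By \eqref{eq:contr}, any $n$ consecutive accepted steps bring the error to at most $\rho/2+2C^2\eps_0\le\rho$. Among the first $N$ rejections, one resets the estimate to within $\rho$ of $b$. Hence $|c_k|\le\rho$ for all $k\ge N(n+1)$.

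If $|c_0|\le\rho$, then \eqref{eq:contr} holds from the start. Otherwise $|c_k|\le\operatorname{diam}\cB\le(\operatorname{diam}\cB/\rho)|c_0|$ during the search. In both cases
\[
|c_k|\le C'(1-\eta/2)^k|c_0|+2C^2\eps
\]
with a uniform constant $C'$. If instead $\eps_0<\eps\le1$, then $|c_k|\le(\operatorname{diam}\cB/\eps_0)\eps$. Now \eqref{eq:iss} follows from \eqref{eq:a}, because $k\ge t/T-1$ on $[t_k,t_{k+1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1}: Periods $T<T^*$ are feasible.

We verify (S), choosing $\delta$ with $(1+2\delta)T<T^*$. The velocities in (S) satisfy $\|\Omega_i\|\le w$ for a fixed $w$ with $0<wT<2\pi$. Their difference $c$ lies in $2(1+2\delta)(\cW\cap\cB)$, which is convex and invariant. Theorem~\ref{thm:sep} on $[0,s]$ therefore gives $\Phi_2(s)^{-1}\Phi_1(s)=\exp\Lambda$ with
\[
\Lambda\in\mathcal K:=2(1+2\delta)T\,(\cW\cap\cB).
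\]
By \eqref{eq:hull}, the central part of $\Lambda$ is $s$ times that of $c$. By \eqref{eq:lower}, $\|\Lambda\|\ge\tau\sinc(wT/2)\|c\|$. Together these give $|\Lambda|\ge\mu_1|c|$ for a fixed $\mu_1>0$.

Since $(1+2\delta)T<T_\ell$, the only solution of $\exp X=e$ in the compact set $\mathcal K$ is $X=0$. As $\exp$ is a local diffeomorphism at $0$, there is $\mu_2>0$ with $d(\exp X,e)\ge\mu_2|X|$ on $\mathcal K$. Thus (S) holds with $\mu=\mu_1\mu_2$, and Proposition~\ref{prop:obs} applies.

\textbf{Step 2}: Periods $T\ge T_\ell$ are aliased.

By scaling, there is a nonzero $X\in\cW\cap\cB$ with $\exp(2TX)=e$. Consider the motions $g(t)=\exp(\pm tX)$ with biases $\mp X$. Both give $\Omega^y=0$, and they agree at every time $kT$.

\textbf{Step 3}: Periods $T\ge T_c$ are aliased.

Choose $X\in\cW$ with $\|X\|=2\pi/T$, and a simple factor in which this norm is attained. After a conjugation, $X$ lies in the closed positive chamber and $\alpha(X)=2\pi/T$, where $\alpha$ is the highest root of that factor. So $X=(2\pi/T)H_1+X'$, with $X'$ commuting with $\fs$. The elements
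\[
X_\theta=\frac{2\pi}T(\cos\theta\,H_1+\sin\theta\,H_2)+X'
\]
are conjugate to $X$ and hence belong to $\cW$. In $\SU(2)$, the exponential of $2\pi(\cos\theta\,H_1+\sin\theta\,H_2)$ is $-I$ for every $\theta$. Therefore $\exp(TX_\theta)$ does not depend on $\theta$.

Take a small $\theta\neq0$ and put $b=(X_\theta-X_0)/2\in\cB$. The motion $\exp(tX_0)$ with bias $b$ and the motion $\exp(tX_\theta)$ with bias $-b$ give the same measurements.
\end{proof}

\section{Examples and noncompact groups}\label{sec:ex}

\subsection{The classical groups}
On the circle, \eqref{eq:Tstar} gives $T^*=\pi/\min(W,B)$, which is the usual Nyquist bound. On $\SO(3)$ it gives \eqref{eq:so3}.

On $\SO(n)$ with $n\ge4$, let $\cW$ be the operator norm ball of radius $W$. Then $\max_\cW\|X\|=2W$ and $T_\ell\ge\pi/W$. So $T^*=\pi/W$, and here a small bias bound does not extend the period.

On $\SU(n)$, $\|X\|$ is the difference between the largest and smallest eigenvalues of $iX$. Every nonzero $X$ with $\exp X=I$ has $\|X\|\ge4\pi$, so $T^*=T_c$. In the language of quantum systems, Theorem~\ref{thm:sep} says the following. Under any known traceless drive, the propagator over a time $T$ determines an unknown constant traceless term of the Hamiltonian, among the terms that keep the total spectral width at most $w<2\pi/T$.

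\subsection{Groups of rigid motions}
Let $K$ be compact and connected, acting orthogonally on a Euclidean space $V$ through $\varrho$. On $G=K\ltimes V$, the kinematics read $\dot R=R\Omega$ and $\dot x=\varrho(R)v$.

\begin{theorem}\label{thm:motion}
Let $\Omega$ and its bias lie in invariant bodies $\cW$ and $\cB$, with limit $T^*_K$ given by \eqref{eq:Tstar}. Let $v$ and its bias lie in any two closed balls of positive radius about $0$. Let $w_V$ be the largest operator norm of $\varrho_*X$ for $X\in\cW$. Then all periods below $\min\{T_K^*,2\pi/w_V\}$ are feasible, and all other periods are aliased. In particular, the limit on $\SE(2)$ and $\SE(3)$ is \eqref{eq:so3}.
\end{theorem}

\begin{proof}
Let $(1+2\delta)T$ be below the stated limit, and consider two signals as in (S), with difference $(c,c')$. Let $D$ be the distance between their increments. The proof of Theorem~\ref{thm:main} gives $|c|=O(D)$. Moreover,
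\[
x_1(s)-x_2(s)=\int_0^s\varrho(R_1(t))c'\,dt+O(|c|).
\]
The integrand moves on a sphere with angular speed at most $w=(1+2\delta)w_V$, and $ws<2\pi$. Its inner product with its own value at $s/2$ is therefore at least $|c'|^2\cos(w(t-s/2))$. Integrating,
\begin{equation}\label{eq:schur}
\Big|\int_0^s\varrho(R_1(t))c'\,dt\Big|\ge s\sinc(ws/2)\,|c'| .
\end{equation}
So $|c'|=O(D)$ as well, uniformly for $s\in[\tau,T]$, and (S) holds.

If $T\ge T_K^*$, use the aliased motions in $K$ with $v=0$. If $T\ge2\pi/w_V$, choose a constant $\Omega\in\cW$ for which $\varrho_*\Omega$ rotates a plane of $V$ at the rate $2\pi/T$. Take a small $v_0\ne0$ in that plane. The linear velocities $\pm v_0$ with biases $\mp v_0$ give the same velocity measurements, and no displacement over a period.
\end{proof}

\subsection{General matrix groups}
For $L>0$ define
\[
m(L)=\min\Big\{\re\int_0^Le^{f(t)}\,dt\ :\ f:[0,L]\to\C\text{ is $1$-Lipschitz},\ f(0)=0\Big\}.
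\]
The minimum is attained, by the Arzel\`a--Ascoli theorem, and is continuous in $L$. Let $\kappa$ be the first positive zero of $m$.

\begin{theorem}\label{thm:matrix}
The constant $\kappa$ satisfies $2<\kappa<2.84$. Let $G$ be a connected Lie subgroup of $\mathrm{GL}(n,\C)$, let $\cW\subset\g$ be the operator norm ball of radius $W$, and let $\cB$ be any body.
\begin{enumerate}
\item Every period with $WT<\kappa$ is feasible.
\item For $G=\SL(n,\C)$ with $n\ge2$, and for $G=\SL(n,\R)$ with $n\ge4$, every period with $WT>\kappa$ is aliased.
\end{enumerate}
\end{theorem}

Since $\exp$ is injective on the open operator norm ball of radius $\pi$, the aliasing for $\kappa<WT<\pi$ cannot be produced by two steady motions.

\begin{proof}
\textbf{Step 1}: Bounds on $\kappa$.

For $t\le\pi/2$ we have $\re e^{f(t)}\ge e^{-t}\cos t$, and the integral of this bound over $[0,\pi/2]$ exceeds $0.6$. Let $\pi/2\le t\le2$. If $\re e^{f(t)}<0$, then $|\im f(t)|>\pi/2$, so $\re f(t)<(4-\pi^2/4)^{1/2}<\log3.5$. Thus $\re e^{f(t)}\ge3.5\cos t$ on this range, which contributes at least $-3.5(1-\sin2)>-0.32$. Hence $m>0$ on $(0,2]$.

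For $f(t)=te^{i\phi}$, the real part of the integral is $e^{L\cos\phi}\cos(L\sin\phi-\phi)-\cos\phi$. At $\phi=1.2$ and $L=2.84$, this is less than $0.35-0.36<0$.

\textbf{Step 2}: Feasibility.

Choose $\delta$ so that $W'=(1+2\delta)W$ satisfies $W'T<\kappa$. Take signals as in (S) with $c\ne0$, and use the inner product $\re\tr(X^*Y)$ on matrices. Put $g_i(t)=\Phi_i(s/2)^{-1}\Phi_i(t)$ and $\Gamma=g_1g_2^{-1}$. Then $\dot\Gamma=g_1c\,g_2^{-1}$, so
\[
\langle\Gamma(s)-\Gamma(0),c\rangle=\int_0^s\langle c,z(t)\rangle\,dt,\qquad z=g_1^*\,c\,(g_2^{-1})^* .
\]
Here $z(s/2)=c$ and $\dot z=\Omega_1^*z-z\Omega_2^*$, whence $|\dot z|\le2W'|z|$. Let $\theta(t)$ be the angle between $z(t)$ and $c$. The function $f=\log(|z|/|c|)+i\theta$ vanishes at $s/2$, is $2W'$-Lipschitz, and satisfies $\langle c,z\rangle=|c|^2\re e^f$. Applying the definition of $m$ to each half of $[0,s]$ gives
\[
|\Gamma(s)-\Gamma(0)|\ge\frac{m(W's)}{W'}\,|c| .
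\]
Finally, $\Gamma(s)-\Gamma(0)=g_1(0)\big(\Phi_1(s)-\Phi_2(s)\big)g_2(s)^{-1}$. The outer factors are uniformly bounded, and $|\Phi_1(s)-\Phi_2(s)|$ is at most a fixed multiple of $d(\Phi_1(s),\Phi_2(s))$. This proves (S).

\textbf{Step 3}: Aliasing.

Let $f$ attain $m(\kappa)=0$, and extend it by $f(-t)=\overline{f(t)}$. The function $\psi(t)=f(2\kappa t/T-\kappa)$ satisfies $\int_0^Te^{\psi}\,dt=0$ and $|\dot\psi|\le2\kappa/T<2W$. For small real $x$, the velocity
\[
\Omega_x(t)=\begin{pmatrix}\dot\psi(t)/2&x\\0&-\dot\psi(t)/2\end{pmatrix}
\]
lies in $\cW$. Its increment is upper triangular with diagonal $(a,1/a)$, where $a=e^{(\psi-\psi(0))/2}$. The corner entry $y$ satisfies $(ay)\dot{}=a^2x$, so $y(T)=0$ for every $x$.

Extend $\Omega_x$ and $\Omega_{-x}$ periodically, and take biases that cancel their corner entries. For small $x\ne0$, these two admissible motions in $\SL(2,\C)$ give the same measurements. The other groups contain $\SL(2,\C)$ through block embedding and realification, which preserve the operator norm on the Lie algebra.
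\end{proof}

For $\SL(2,\R)$ and $\SL(3,\R)$, Theorem~\ref{thm:matrix} gives only a sufficient condition. We have not determined their exact limits.

\section{Convergence vs Complexity}\label{sec:complexity}

The observer has a state of fixed finite dimension. In each sampling interval it integrates the gyroscope signal once, takes at most one logarithm, and solves at most one linear system of size $\dim G$. The cost of approaching the limit appears in the transient. The list has of the order of $\rho^{-\dim G}$ entries, so our bound on the search time is large near the limit and in high dimension.

With a small bias the search can be left out.

\begin{proposition}\label{prop:nosearch}
On $\SO(3)$, let $\cW$ and $\cB$ be the balls of radii $W$ and $B$, and let $\eps=0$. Assume that the gaps are at most $T$, where
\[
(W+B)T<2\pi,\qquad BT\le\sinc\big((W+B)T/2\big).
\]
If $\hat b_0=0$ and \eqref{eq:corr} is applied at every step, then $|\hat b_k-b|\le(1-\eta/2)^k|b|$ for all $k$.
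\end{proposition}

\begin{proof}
Suppose that $|c_k|\le B$, and let $s=t_{k+1}-t_k$. Since $|\hat\Omega|\le W+B$, the argument for \eqref{eq:schur} gives $|J_k^{-1}|\le1/\big(s\sinc((W+B)T/2)\big)$.

In \eqref{eq:F}, the vector $p=\log F$ satisfies $|p|\le|c_k|(t-t_k)\le1$. The inverse of the left-trivialised differential of $\exp$ at $p$ is the identity along $p$. On the orthogonal plane it is multiplication by $\frac{|p|}2\cot\frac{|p|}2+i\frac{|p|}2$. It thus differs from the identity by at most $|p|$, and integration gives $|\log E_k-J_kc_k|\le|c_k|^2s^2/2$. By the hypothesis, $|c_{k+1}|\le(1-\eta)|c_k|+\eta|c_k|/2$, and the claim follows by induction.
\end{proof}

For the angular speed $W=\sqrt3$ rad/s used in the simulations of \cite{SB}, and a bias bound $B=0.05$ rad/s, the limit \eqref{eq:so3} is about $3.63$ s. Proposition~\ref{prop:nosearch} applies at $T=3$ s, six times the step used in those simulations.

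\appendix

\section{An inequality of Bernstein type for the highest root}\label{app:bern}

We prove Lemma~\ref{lem:bern} without using the classification of simple Lie algebras. The decomposition in Step 1 is the one underlying Wolf's quaternionic symmetric spaces \cite{Wolf}, and \eqref{eq:jac} is an algebraic form of a known curvature identity for those spaces.

\begin{proof}[Proof of Lemma~\ref{lem:bern}]
\textbf{Step 1}: Decomposition under $\fs$.

The eigenvalues of $\ad H$ lie in $\{0,\pm i/2,\pm i\}$, and $\pm i$ are simple. By the representation theory of $\mathfrak{su}(2)$, there is an orthogonal decomposition $\g=\fs\oplus\fl\oplus\fm$. Here $\fl$ is the centraliser of $\fs$, and $\fm$ is the sum of the planes $\g_\beta$ with $\beta(H)=\frac12$. The left-hand side of the lemma is
\[
Q(X)=|X_\fs|^2+\tfrac12|X_\fm|^2 .
\]
On $\fm$, the skew-symmetric maps $I_a=2\ad H_a$ satisfy $I_a^2=-1$ and $I_1I_2=I_3=-I_2I_1$, and cyclically. The automorphism $\exp(\pi\ad H_a)$ equals $I_a$ on $\fm$ and the identity on $\fl$. Its square is $-1$ on $\fm$ and $1$ on $\fs\oplus\fl$. Hence $[\fm,\fm]\subset\fs\oplus\fl$ and $[\fs\oplus\fl,\fm]\subset\fm$.

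Let $Y\in\fm$ and $y=|Y|$. Invariance gives $\langle[Y,Y'],H_a\rangle=\frac12\langle I_aY,Y'\rangle$ for $Y'\in\fm$, so
\begin{equation}\label{eq:P}
[Y,I_aY]=\tfrac12y^2H_a+P_a,\qquad P_a\in\fl .
\end{equation}
Applying $\exp(\pi\ad H_2)$ to the case $a=1$ yields $[I_2Y,I_3Y]=\frac12y^2H_1-P_1$, and similarly for the cyclic permutations. By the Jacobi identity, the cyclic sum of $\langle[Y,I_1Y],[I_2Y,I_3Y]\rangle$ vanishes. That is,
\begin{equation}\label{eq:jac}
|P_1|^2+|P_2|^2+|P_3|^2=\tfrac34y^4 .
\end{equation}

\textbf{Step 2}: A normal form.

Since $\|X\|$ is invariant, we may assume that $X$ maximises $Q$ on its adjoint orbit. Write $Y=X_\fm$. The first order condition is
\[
0=[X,X_\fs+\tfrac12Y]=\tfrac12[X_\fl-X_\fs,Y].
\]
Conjugation by $\exp\fs$ preserves $Q$, so we may also assume that $X_\fs=xH_1$. With $Z=X_\fl-xH_1$, we have
\begin{equation}\label{eq:nf}
X=Z+2xH_1+Y,\qquad[Z,H_1]=[Z,Y]=0 .
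\end{equation}
We must show that $\|X\|^2\ge x^2+y^2/2$. If $y=0$, this follows from $[X,H_2]=xH_3$. Assume from now on that $y>0$.

\textbf{Step 3}: The case $|P_1|^2\ge y^4/4$.

By \eqref{eq:nf}, $Z$ commutes with $I_1Y$, and so
\[
[X,I_1Y]=-xY+\tfrac12y^2H_1+P_1 .
\]
The three terms are orthogonal, and $|I_1Y|=y$. Hence $\|X\|^2y^2\ge x^2y^2+y^4/2$, as required.

\textbf{Step 4}: The case $|P_1|^2<y^4/4$.

By \eqref{eq:jac}, $|P_2|^2+|P_3|^2>y^4/2$. In the complexification of $\g$, with its Hermitian inner product, consider the orthogonal vectors
\[
v_0=H_2-iH_3,\qquad v_1=(I_2-iI_3)Y,\qquad v_2=P_2-iP_3 .
\]
They satisfy $|v_0|^2=2$, $|v_1|^2=2y^2$ and $|v_2|^2>y^4/2$. By the definition of $I_a$ and by \eqref{eq:P},
\begin{equation}\label{eq:chain}
[Y,v_0]=-\tfrac12v_1,\qquad[Y,v_1]=\tfrac12y^2v_0+v_2 .
\end{equation}
The map $\ad H_1$ multiplies $v_0,v_1,v_2$ by $i,i/2,0$, respectively. The map $\ad Z$ multiplies $v_0$ by $-ix$. Since it commutes with $\ad Y$, \eqref{eq:chain} shows that it multiplies $v_1$ and $v_2$ by $-ix$ too.

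Let $A$ be the compression of the Hermitian operator $-i\ad X$ to the span of $v_0,v_1,v_2$, written in the normalised basis. The map $\ad Y$ interchanges $\fm$ and $\fs\oplus\fl$, so it contributes nothing to the diagonal. By \eqref{eq:nf}, the diagonal of $A$ is therefore $(x,0,-x)$. By \eqref{eq:chain},
\[
|A_{01}|=y/2,\qquad|A_{12}|=|v_2|/|v_1|>y/2 .
\]
Thus $\tr A=0$ and $\tr A^2\ge2(x^2+y^2/2)$. Among three real numbers with sum zero, the largest modulus is the sum of the other two moduli, so its square is at least half the sum of the three squares. Consequently $\|X\|^2\ge\frac12\tr A^2\ge x^2+y^2/2$.
\end{proof}

\end{document}
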